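# On the Uncomputability of the Duality Gap in Constrained Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhou and Huang (2024) showed that constrained cooperative multi-agent reinforcement learning (MARL) can have a positive duality gap. They suggested that the problem is NP-complete and analyzed two algorithms whose errors do not vanish. We prove that when the agents may use memory, the problem has no algorithmic solution. For every rational discount factor $\gamma$, there is one fully observed environment with five states, two agents and three constraints in which no algorithm, given the safety thresholds, can tell a zero duality gap from a gap of at least $0.99/(1-\gamma)$. This holds under Slater's condition with a constant margin. For time-dependent Markov policies, two constraints suffice and one does not. Giving up memory is no remedy, because approximating the best stationary policy is NP-hard even when the duality gap is tiny. Finally, for fixed numbers of agents and constraints, we give a fully polynomial algorithm whose optimality gap and constraint violation are both at most $\epsilon$.

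## 1 Introduction

In constrained cooperative MARL, several agents observe a common state and act independently to maximize a team reward subject to safety constraints. With one agent, the problem is a linear program (Altman, 1999). With no constraints, it is an ordinary Markov decision process (MDP). Both special cases can be solved in polynomial time, and in both a stationary policy is optimal among all policies.

Chen et al. (2024) found that the combination behaves differently. They exhibited a positive duality gap for stationary product policies. Their error bounds for a primal-dual algorithm and a primal algorithm contain, respectively, this gap and an advantage gap.

Stationarity is a real restriction here. In their Example 1, the gap of $3/4$ disappears if the agents play $(0,0)$ once and $(1,1)$ afterwards, which needs neither communication nor shared randomness. To compare the problem with its two special cases, one should therefore optimize over everything that independent agents can do. This leads to two questions.

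***Q1:*** *How hard is constrained cooperative MARL over all product policies? Can one at least recognize the instances in which strong duality holds?*

***Q2:*** *Can a polynomial-time algorithm reach the global optimum with no residual error?*

### 1.1 Our Contributions

Our main result answers Q1. Strong duality is undecidable, and neither the duality gap nor the optimal value can be approximated to within 49% of its range (Theorem 2 and Corollary 1). The environment is fixed, and only the thresholds are given as input. For some thresholds the gap is zero, yet every feasible policy that earns more than 0.4% of the optimum is uncomputable.

The answer to Q2 depends on memory. It is negative for stationary outputs unless P = NP, even with one constraint (Theorem 1). It is positive for finite-state outputs when the numbers of agents and constraints are fixed (Theorem 3).

We also locate the boundary. With one constraint, the optimal value is computable (Theorem 4). This makes our result sharp for Markov policies. For general policies it leaves only the case of two constraints, which contains the open target discounted-sum problem.

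### 1.2 Related Work

**Duality in constrained teams:** Alatur et al. (2023) also found a positive gap, in constrained Markov potential games. Khan and Subramanian (2023) state strong duality for history-dependent decentralized policies, and later compare forms of randomization (2025). Theorem 2(b) shows that such a statement cannot hold in general without shared randomness. Brice et al. (2026) study teams that lack shared randomness and face an opponent.

**Undecidability:** Earlier results use partial observation (Madani et al., 2003), an adversary (Chen et al., 2013), or uncertainty about the model (arXiv:2612.22698). Our problem has none of these. We borrow the encoding of computations by Post correspondence tiles (Ruohonen, 1985; Sipser, 2013) and the encoding of words by probabilities (Blondel and Canterini, 2003). That public signals can correlate private histories is known from repeated games (Gossner and Tomala, 2007).

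**Deterministic policies in constrained MDPs:** Optimizing over deterministic stationary policies is NP-hard (Feinberg, 2000; Delgrange et al., 2020). McMahan (2024; 2025) gives approximation schemes for deterministic policies with memory. Theorem 3 combines his successor-by-successor rounding with the prescriptions of Nayyar et al. (2013).

## 2 Challenge of Stationary Policies

There are $M$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_m\mathcal A^{(m)}$, a kernel $\mathcal P$, an initial distribution $\rho$, and team scores $r_0,\dots,r_K:\mathcal S\times\mathcal A\to[0,1]$. All data are rational. Write $H=1/(1-\gamma)$ and $V_k(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr_k(s_t,a_t)\in[0,H]$.

In a *product policy*, agent $m$ draws a private seed $\omega_m$, independently of the others. Its action at time $t$ is a measurable function of $(\omega_m,s_0,\dots,s_t)$. Thus each agent sees all states and can recall its own actions. It does not read the other agents' actions or the realized scores.

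Let $\Pi$ denote this class. It contains the Markov class $\Pi_{\rm Mar}$, where $a_t\sim\prod_m\pi^{(m)}_t(\cdot|s_t)$, and the stationary class $\Pi_{\rm st}$, where $\pi_t$ does not depend on $t$. A policy is *finite-state* if each agent is a finite automaton that reads states and private coins.

For a class $\mathcal C$, the problem is
$$V^*_{\mathcal C}=\sup\{V_0(\pi):\pi\in\mathcal C,\ V_k(\pi)\ge\xi_k\text{ for }k=1,\dots,K\}.$$
The dual value and the duality gap are
$$D=\inf_{\lambda\ge0}\ \sup_{\pi\in\mathcal C}\Big[V_0(\pi)+\sum_{k=1}^K\lambda_k\big(V_k(\pi)-\xi_k\big)\Big],\qquad \Delta_{\mathcal C}=D-V^*_{\mathcal C}.$$
A deterministic stationary policy attains the inner supremum, so $D$ is the same for all our classes. An instance has *Slater margin* $\sigma$ if some stationary product policy satisfies $V_k\ge\xi_k+\sigma$ for all $k\ge1$.

**Theorem 1.** *Fix a rational $\kappa\in(0,0.01]$. Consider instances with $M=2$, $K=1$, $H\le|\mathcal S|/\kappa$, Slater margin $H/2$ and $\Delta_{\Pi_{\rm st}}\le\kappa H$. Unless P = NP, no polynomial-time algorithm always returns $\pi\in\Pi_{\rm st}$ with*
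$$V_0(\pi)\ge V^*_{\Pi_{\rm st}}-0.09H,\qquad V_1(\pi)\ge\xi_1-0.09H.$$

**Remark:** Bound (8) of Chen et al. (2024) asserts a limiting violation of order $\Delta$, which would conflict with this theorem. Its proof lets a comparison multiplier depend on the iteration, and the bound fails as stated. Take one agent, one state, two actions with $(r_0,r_1)=(1,0)$ and $(0,1)$, and $\xi_1=H/2$. Then $\Delta=0$. Deterministic iterates with near-optimal average reward use the first action at least about half the time, and each such iterate has violation $H/2$. We do not use that bound.

## 3 The Duality Gap Is Uncomputable

### 3.1 Main Result

Fix a universal nondeterministic Turing machine $\mathcal U$, which simulates step by step the machine coded by its input $w$. Call $w$ *live* if $\mathcal U$ has an accepting run or an infinite run on $w$, and *dead* otherwise. No algorithm separates inputs with an accepting run from dead inputs, because accepting and rejecting deterministic machines are recursively inseparable.

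**Theorem 2.** *Fix a rational $\gamma\in(0,1)$ and one of the settings*
$$(\mathcal C,K,|\mathcal S|)=(\Pi,\,3,\,5)\qquad\text{or}\qquad(\mathcal C,K,|\mathcal S|)=(\Pi_{\rm Mar},\,2,\,7).$$
*There are a fixed two-agent environment and a computable map $w\mapsto\xi(w)\in\mathbb Q^K$ such that every resulting instance has Slater margin $0.09H$ and the following hold.*

*(a) If $w$ is live, some feasible policy in $\mathcal C$ has $V_0=H$, and $\Delta_{\mathcal C}=0$. If $w$ has an accepting run, this policy can be taken finite-state.*

*(b) If $w$ is dead, then $V^*_{\mathcal C}\le0.004H$ and $\Delta_{\mathcal C}\ge0.99H$.*

*Proof Sketch of Theorem 2.* Consider the class $\Pi$. The constraints force each agent to toss a fair private coin at time 0. The system then enters a working state, but does so only rarely when both coins equal 1. Conditional on being there, the coins are correlated.

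In each later round, each agent shows a bit and names a tile. The constraints can be met only if both agents show their original coins and name the same tile, forever. The pair of coins then acts as a hidden state. Depending on this hidden state, the probability of remaining in the working state decays with the length of either the upper or the lower word of each tile. The expected scores therefore compare two infinite words, and equality encodes a run of $\mathcal U$. An option to quit at time 0 supplies the Slater margin and the large gap. Appendix B gives the full proof. $\square$

**Technical novelty.** Infinitely many rounds must be controlled by three inequalities, against agents who may deviate with arbitrarily small probabilities. We design a two-dimensional score for which small deviations raise neither coordinate and lower their sum, while large deviations lower one coordinate by a constant (Lemma 3). We charge each pair of seeds to its first deviation. A separation of scales then shows that neither later play nor an earlier mismatch of the words can repay the loss.

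### 3.2 Consequences for Algorithms

Call a policy *computable* if an algorithm can approximate the probability of any given finite trajectory to any given accuracy.

**Corollary 1.** *The following hold in both environments of Theorem 2.*

1. *No algorithm decides from $\xi$ whether strong duality holds, or estimates $V^*_{\mathcal C}$ or $\Delta_{\mathcal C}$ within $0.49H$. This remains true when $\mathcal C$ is restricted to its finite-state policies.*
2. *No algorithm always outputs a feasible finite-state policy in $\mathcal C$, with rational parameters, whose value is within $0.99H$ of the best such policy.*
3. *For some rational $\xi$, the gap is zero and every feasible $\pi\in\mathcal C$ with $V_0(\pi)>0.004H$ is uncomputable.*

**Comparison with the existing art.** For one agent, a Slater margin allows exactly feasible, near-optimal policies to be learned efficiently (Vaswani et al., 2022). For two agents, item 2 rules this out even with a known model and unlimited time. The value of a discounted partially observed MDP can be approximated by truncating the horizon. Here it cannot, although the state is fully observed.

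## 4 An Algorithm Without Residual Error

We now allow a violation of $\epsilon$. Carathéodory's theorem shows that $n=K+2$ seed values per agent suffice. A *rule* $\psi=(\psi_m:[n]\to\mathcal A^{(m)})_m$ assigns a joint action $\psi(j)$ to each seed profile $j\in[n]^M$. A *plan* assigns a rule to each state history.

We summarize a plan by an array whose $(j,k)$ entry is the value of score $k$ under profile $j$. Let $r^{s,\psi}$ be the array with entries $r_k(s,\psi(j))$. Let $P^{s,\psi}_{s'}$ multiply entry $(j,k)$ by $\gamma\mathcal P(s'|s,\psi(j))$. To *trim* a set of arrays is to keep one of its points in each occupied cell of a grid of side $\epsilon/(9|\mathcal S|H)$.

---
**Algorithm 1** Planning with Private Seeds

1. Set $T=\lceil H\ln(3H/\epsilon)\rceil$, $N=\lceil3MnH/\epsilon\rceil$ and $X_0(s)=\{0\}$.
2. For $t=1,\dots,T$ and each $s$, form $X_t(s)=\bigcup_\psi\big(r^{s,\psi}+\sum_{s'}P^{s,\psi}_{s'}X_{t-1}(s')\big)$. Trim after each Minkowski addition and after the union.
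3. Form $X=\sum_s\rho(s)X_T(s)$, trimming after each addition.
4. For each $v\in X$ and all distributions $p_1,\dots,p_M$ on $[n]$ with entries in $\frac1N\mathbb Z$, compute $\widehat V_k=\sum_jv_{j,k}\prod_mp_m(j_m)$.
5. **Output** the plan and seed distributions that maximize $\widehat V_0$ subject to $\widehat V_k\ge\xi_k-\epsilon$ for $k\ge1$.
---

**Theorem 3.** *Fix $M$ and $K$, and let $\epsilon\in(0,1)$. Algorithm 1 runs in time polynomial in the input length, $H$ and $1/\epsilon$. On every instance feasible over $\Pi$, it returns a finite-state product policy with*
$$V_0\ge V^*_\Pi-\epsilon,\qquad V_k\ge\xi_k-\epsilon\quad(k=1,\dots,K).$$
*If $\mathcal P$ is available only through a generative model, $\widetilde O(|\mathcal S|^2|\mathcal A|H^4\epsilon^{-2})$ samples give the same guarantee with high probability.*

**Comparison with the existing art.** The guarantee contains neither a duality gap nor an advantage gap, and its benchmark is at least the stationary optimum of Chen et al. (2024). Planning is centralized, but execution needs no communication. The exponent is $O(K(K+2)^M)$, so the result establishes tractability rather than practical efficiency.

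## 5 Exact Feasibility v.s. Approximate Feasibility

Theorems 2 and 3 are compatible because the first requires exact feasibility at carefully chosen thresholds. The next result gives two situations in which exact feasibility is manageable.

**Theorem 4.** *(a) If $K=1$, then $V^*_\Pi$ and $V^*_{\Pi_{\rm Mar}}$ are computable to any accuracy on feasible instances.*

*(b) Suppose $\xi$ has Slater margin $\sigma\ge2\epsilon$. Let $\xi'=\xi+\tau\mathbf 1$ with $\tau$ uniform on $[0,\sigma/2]$. Algorithm 1, run with thresholds $\xi'+\epsilon\mathbf 1$, returns a policy that is exactly feasible for $\xi'$. Its expected optimality gap for $\xi'$ is at most $\epsilon(1+2H/\sigma)$.*

We do not settle the class $\Pi$ with $K=2$. That case contains the target discounted-sum problem, which asks whether a given rational equals $\sum_t\gamma^tx_t$ for some binary sequence $x$. Its decidability is open (Boker et al., 2015; see also Bertrand et al., 2026). Appendix E gives the reduction.

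## 6 Conclusion

Independent randomization and safety constraints are each harmless alone. Together they make the optimal value of a fully observed, discounted, two-agent problem uncomputable, and no algorithmic test can characterize strong duality. Polynomial-time global optimization becomes possible with finite memory and an arbitrarily small violation. Two cases remain untreated: general policies with two constraints, and policies that read the other agents' past actions.

# Appendix

## A Proof of Theorem 1

Given a digraph with $n$ vertices and distinct terminals $u_1,v_1,u_2,v_2$, it is NP-complete to decide whether there are vertex-disjoint paths $u_1\to v_1$ and $u_2\to v_2$ (Fortune et al., 1980). Add the edge $u_1v_2$, which does not change the answer.

The states are the vertices and two sinks, *goal* and *crash*. The start is $u_1$, and $v_2$ is absorbing. From $v_1$, the system moves to *goal* or $u_2$ with probability $1/2$ each. At every other vertex, both agents name a vertex. If they name the same out-neighbor, the system moves there, and otherwise it crashes. Let $r_0$ be the indicator of *goal* and $r_1$ that of $v_2$. Set $\gamma=1-\kappa/n$ and $\xi_1=(1-\kappa)H/2$. The added edge gives Slater margin $H/2$.

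If the paths exist, following them gives $V_0,V_1\ge\gamma^nH/2\ge\xi_1$. Since $V_0+V_1\le H$ for all policies, the choice $\lambda=1$ gives $D\le H-\xi_1$. Hence $\Delta_{\Pi_{\rm st}}\le\kappa H$, and the supposed algorithm returns a policy with $V_0,V_1\ge0.4H$.

Conversely, suppose some $\pi\in\Pi_{\rm st}$ has $V_0,V_1\ge0.4H$. It reaches each of *goal* and $v_2$ with probability at least $0.4$, so it crashes with probability at most $0.2$. At a vertex $v\notin\{v_1,v_2\}$, let $p,q$ be the agents' distributions and let $j=j(v)$ maximize $p_jq_j$. For $i\ne j$,
$$p_iq_i\le\sqrt{p_iq_ip_jq_j}\le(p_iq_j+p_jq_i)/2.$$
Thus the probability of not playing $(j,j)$ is at most $3/2$ times that of disagreeing. Summing over time, the probability of ever departing from these actions is at most $0.3$.

Both *goal* and $v_2$ can therefore be reached without such a departure. So the walk from $u_1$ defined by $v\mapsto j(v)$ and $v_1\mapsto u_2$ passes through $v_1$ and later reaches $v_2$. It repeats no vertex on the way, since it would otherwise cycle forever. This gives the two disjoint paths. Running the algorithm under its time bound and evaluating its output therefore decides the NP-complete problem. $\square$

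## B Proof of Theorem 2

### B.1 A word problem

A *tile* $i\in I=\{1,\dots,|I|\}$ is a pair of words $(g_i,h_i)$ over the digits $\{0,\dots,d\}$ with $1\le|g_i|\le|h_i|$. For a sequence $x=x_0x_1\cdots$ of tiles, let $g(x)=g_{x_0}g_{x_1}\cdots$, and define $h(x)$ likewise. An infinite sequence $x$ *solves* a finite word $z$ if
$$g(x)=z+0h(x).$$
Here $0h(x)$ is $h(x)$ preceded by the digit 0, $z$ is padded with zeros, and addition is digitwise without carries. All lemmas are proved in Appendix F.

**Lemma 1.** *There are a fixed tile set and a computable map $w\mapsto z(w)$ such that $z(w)$ has a solution if and only if $w$ is live. An accepting run yields an ultimately periodic solution. From any solution one can compute an accepting or infinite run.*

Enlarge $d$ so that $d\ge3^{|I|}$. Put
$$\eta=10^{-4}/d,\qquad\theta=\min\{\gamma,10^{-6}/d^2\},\qquad [y]=\sum_{j\ge0}y_j\theta^j\in[0,2d]$$
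for any word $y$. For a tile sequence $x$, define
$$W_t=\theta^{|g(x_{<t})|},\qquad W'_t=\theta^{1+|h(x_{<t})|},\qquad R_t=[g(x_{<t})]-[0h(x_{<t})]-[z],$$
with $W_\infty=0$. Then $W_{t+1}\le\theta W_t$, $W'_t\le\theta W_t$, and
$$R_T=\sum_{t<T}\big(W_t[g_{x_t}]-W'_t[h_{x_t}]\big)-[z].$$

**Lemma 2.** *For finite $t$, either $|R_t|\le4dW_t$ or $|R_t|\ge W_t/(2\theta)$. Moreover, $R_\infty=0$ if and only if $x$ solves $z$.*

### B.2 Reduction to a feasibility problem

A *core* is a two-agent environment with an initial state $s_{\rm in}$ that is never revisited, some working states, and a sink $s_{\rm end}$ with zero scores. It has signed rational scores $f_1,\dots,f_K$ and computable rational targets $b_k(z)$ that are bounded uniformly in $z$. Write
$$F_k(\pi)=\mathbb E_\pi\sum_t\gamma^tf_k(s_t,a_t)-b_k(z).$$
We call time $t+1$ *round* $t$. Sections B.3 and B.4 construct cores with two properties.

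- **(C1)** If $x$ solves $z$, some $\pi\in\mathcal C$ has $F(\pi)=0$. It is finite-state if $x$ is ultimately periodic.
- **(C2)** If $\pi\in\mathcal C$ has $F(\pi)\ge0$, then $z$ has a solution $x$. In each round $t$, a working state is occupied with positive probability, and both agents then name $x_t$ almost surely.

We first derive the theorem from such a core. Let $C$ bound all $|f_k|$ and $|b_k|$, and fix a rational $\iota>0$ with $2\iota C\le10^{-4}$. Give the core the scores $r_0=1$ and $r_k=0.9+\iota f_k$. Set $\xi_k=0.9H+\iota b_k(z(w))$.

Add an action *quit* and two sinks. If both agents quit at $s_{\rm in}$, they receive $r_0=0$ and $r_1=\dots=r_K=1$, then and forever. If exactly one quits there, all scores are 0, then and forever. Elsewhere, *quit* is an alias of a fixed ordinary action.

Quitting together gives Slater margin $0.09H$. A policy that never quits has $V_0=H$ and $V_k-\xi_k=\iota F_k\ge-10^{-4}H$. Averaging these two value vectors with weights $0.002$ and $0.998$ satisfies every constraint. So for each $\lambda\ge0$, one of the two policies has Lagrangian at least $0.998H$. Together with the choice $\lambda=0$, this gives $0.998H\le D\le H$. Part (a) now follows from (C1) and Lemma 1.

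For part (b), let a feasible $\pi$ have quitting probabilities $q_1,q_2$, and put $c=(1-q_1)(1-q_2)$. Then $V_0(\pi)=cH$. Suppose $c>0.004$. Conditioning each agent on not quitting gives a core policy $\pi'\in\mathcal C$, and feasibility reads
$$q_1q_2H+c\,\iota F_k(\pi')\ge(1-c)\xi_k.$$
If some $F_k(\pi')<0$, then $c<1$ and $q_1q_2\ge0.89(1-c)$. Cauchy–Schwarz gives $\sqrt{q_1q_2}\le1-\sqrt c$. Hence $1-\sqrt c\ge0.89(1+\sqrt c)$, so $c<0.004$, a contradiction. We have shown that
$$\pi\text{ feasible and }V_0(\pi)>0.004H\quad\Longrightarrow\quad F(\pi')\ge0.\tag{1}$$
By (C2) and Lemma 1, this cannot happen when $w$ is dead. In that case $V^*_{\mathcal C}\le0.004H$ and $\Delta_{\mathcal C}\ge0.994H$.

### B.3 A core for general product policies

**Construction.** There is one working state. An action is a pair in $\{0,1\}\times I$, consisting of a shown bit and a tile.

At $s_{\rm in}$ the tiles are ignored. The bit $B_m$ shown there is the *type* of agent $m$. Write $B=B_1B_2$ and $\mu_b=\mathbb P(B=b)$. The system enters the working state with probability $w_0$, where $w_0=\theta$ if $B=11$ and $w_0=1$ otherwise.

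In the working state, the table assigns $\beta$, $\varphi$ and $e$ to each joint action. The system stays with probability $\beta/\gamma\le1$. All remaining probability, here and at $s_{\rm in}$, goes to $s_{\rm end}$.

| Joint action | $\beta$ | $\varphi$ | $e$ |
|---|---|---|---|
| bits 00, common tile $i$ | $\theta^{\lvert g_i\rvert}$ | $(0,0)$ | $[g_i]$ |
| bits 10, common tile $i$ | $\theta^{\lvert g_i\rvert}$ | $(1,0)$ | $0$ |
| bits 01, common tile $i$ | $\theta^{\lvert g_i\rvert}$ | $(0,1)$ | $0$ |
| bits 11, common tile $i$ | $\theta^{\lvert h_i\rvert}$ | $(-81,-81)$ | $-[h_i]$ |
| different tiles | $0$ | $(-81,-81)$ | $0$ |

Write $\varphi(b)$ for the entry with bits $b$ and a common tile.

Only one state history leads to the working state in round $t$. Hence each seed determines an infinite sequence of actions for that state. A pair of seeds determines the table entries $\beta_t,\varphi_t,e_t$ and the weights $w_{t+1}=\beta_tw_t$. Given the seeds, the discounted probability of being in the working state in round $t$ is $\gamma w_t$. Define
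$$Q=\mathbb E\Big[\sum_tw_t(1-\beta_t)\varphi_t-w_0\varphi(B)\Big]\in\mathbb R^2,\qquad E=\mathbb E\Big[\sum_tw_te_t\Big]-\frac{[z]}4,$$
and let $\delta_0=\frac14-\mu_{11}$. The three constraint functions are
$$F_1=\mu_{00}-\tfrac14,\qquad F_2=-\frac{\delta_0}\theta+Q_1+\eta E,\qquad F_3=-\frac{\delta_0}\theta+Q_2-\eta E.$$
These have the required form. Terms depending on $B$ are paid at time 0, the terms $(1-\beta)\varphi/\gamma$ and $e/\gamma$ are paid in the working state, and $z$ enters only the targets.

**Proof of (C1).** Each agent draws a fair bit $B_m$ and plays $(B_m,x_t)$ in round $t$. Since $\sum_tw_t(1-\beta_t)=w_0$, we get $Q=0$. Also $E=R_\infty/4=0$, so $F=0$.

For (C2) we need a lemma about one round.

**Lemma 3.** *Give each agent $m$ and type $b\in\{0,1\}$ an action distribution and a weight $y_m(b)\ge1/3$, with $y_m(0)+y_m(1)\le1$. The agents draw their actions independently. Let*
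$$\Gamma=\sum_{b\in\{00,10,01\}}y_1(b_1)y_2(b_2)\,\mathbb E\big[\varphi-\varphi(b)\mid\text{types }b\big].$$
*Let $u$ and $u'$ be the probabilities that agents 1 and 2 show bit 0 when of type 1.*

*(i) If $\max(u,u')\le1/2$, then $\Gamma_1,\Gamma_2\le0$. Moreover, some tile $i$ satisfies $\Gamma_1+\Gamma_2\le-\alpha/9$, where $\alpha$ is the sum over the four pairs $(m,b)$ of the probability of not playing $(b,i)$.*

*(ii) If $\max(u,u')>1/2$, then $\min(\Gamma_1,\Gamma_2)\le-1/36$.*

**Proof of (C2).** Assume $F\ge0$.

*Step 1: the first move.* We have $\mu_{00}\ge1/4$, and independence gives $\sqrt{\mu_{00}}+\sqrt{\mu_{11}}\le1$. Thus $\delta_0\ge0$. Using $\sqrt{\mu_{11}}\ge2\mu_{11}$, we get
$$0\le\mu_{00}-\tfrac14\le3\delta_0.\tag{2}$$
Let $p_m=\mathbb P(B_m=1)$. Since $\prod_mp_m(1-p_m)=\mu_{00}\mu_{11}$, each $p_m(1-p_m)$ is at least $\frac14-\delta_0$. So each agent has each type with probability at least $\frac12-\sqrt{\delta_0}$.

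*Step 2: extracting tiles.* We define $x_0,x_1,\dots$ recursively. A seed of agent $m$ is *faithful before $t$* if it plays $(B_m,x_j)$ in every round $j<t$. Put
$$y_{m,t}(b)=\mathbb P(B_m=b,\ \omega_m\text{ faithful before }t),$$
$$\Gamma_t=\mathbb E\big[(\varphi_t-\varphi(B))\,\mathbf 1\{B\ne11,\text{ both seeds faithful before }t\}\big].$$
If some $y_{m,t}(b)<1/3$, stop and set $T=t$. Otherwise apply Lemma 3 to the round-$t$ actions, conditioned on type and on being faithful before $t$. This conditioning preserves independence, and the lemma's $\Gamma$ equals $\Gamma_t$. In case (ii), stop and set $T=t$. In case (i), let $x_t$ and $\alpha_t$ be the tile and the number that it supplies.

If the recursion never stops, set $T=\infty$. Write
$$W=W_T,\qquad\delta=\sum_{t<T}\alpha_tW_t<\infty.$$

*Step 3: charging the first deviation.* For a pair of seeds, let $\tau$ be the first round $t<T$ in which some agent does not play $(B_m,x_t)$. If there is none, let $\tau=T$. Since $\mathbb P(\tau=t)\le\alpha_t$ for $t<T$, we have $\mathbb EW_\tau\le\delta+W$.

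The quantity inside the expectation defining $Q$ telescopes to
$$\sum_{t\ge\tau}w_t(1-\beta_t)(\varphi_t-\varphi(B)).$$
It vanishes if $\tau=\infty$. Otherwise its coefficients sum to $w_\tau$, and those with $t>\tau$ sum to at most $\theta w_\tau$. Two values of $\varphi$ differ by at most 82 in each coordinate.

If $B\ne11$, then $w_\tau=W_\tau$, so the sum is within $82\theta W_\tau$ of $W_\tau(\varphi_\tau-\varphi(B))$ in each coordinate. If $B=11$, then $w_\tau=W'_\tau$, so each coordinate has magnitude at most $82\theta W_\tau$. Pairs that remain faithful in round $t<T$ contribute zero to $\Gamma_t$. Taking expectations gives, for $k=1,2$,
$$Q_k\le\sum_{t<T}W_t\Gamma_{t,k}+W\Gamma_{T,k}+82\theta(\delta+W).\tag{3}$$
The middle term is zero if $T=\infty$.

Next compare $\sum_tw_te_t$ with the total of faithful play over rounds $t<T$. That total is $[g(x_{<T})]$ if $B=00$, is $-[0h(x_{<T})]$ if $B=11$, and is zero otherwise. The two sums agree before round $\tau$, and each remainder has magnitude at most $2dW_\tau/(1-\theta)$. Together with (2), this gives
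$$|E-R_T/4|\le5d(\delta+W)+8d\delta_0.\tag{4}$$

*Step 4: adding two constraints.* For finite $T$, the table shows that $\Gamma_{T,1}$, $\Gamma_{T,2}$ and their sum are all at most 1. By (3) and Lemma 3(i),
$$0\le F_2+F_3\le-\frac{2\delta_0}\theta-\frac\delta9+W+164\theta(\delta+W).$$
Since $\theta\le10^{-6}$, it follows that
$$\delta\le10W,\qquad\delta_0\le\theta W.\tag{5}$$

*Step 5: the recursion cannot stop.* Suppose $T<\infty$. For $t<T$ we have $W_t\ge W/\theta$, so (5) gives $\sum_{t<T}\alpha_t\le10\theta$. By Step 1,
$$y_{m,T}(b)\ge\tfrac12-\sqrt\theta-10\theta>\tfrac13.$$
The stop therefore came from case (ii), and $\min_k\Gamma_{T,k}\le-1/36$.

By (3), (5) and Lemma 3(i),
$$Q_k\le(\Gamma_{T,k}+0.01)W\le2W.$$
Hence $F_2,F_3\ge0$ implies $\eta|E|\le2W$. By (4) and (5), $|E-R_T/4|\le56dW$. Thus
$$|R_T|\le(8/\eta+224d)W<W/(2\theta).$$
Lemma 2 improves this to $|R_T|\le4dW$. Consequently $\eta|E|\le57d\eta W<0.01W$, and
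$$\min(F_2,F_3)\le\big(-\tfrac1{36}+0.01+0.01\big)W<0.$$
This is a contradiction.

So $T=\infty$ and $W=0$. By (5), $\delta_0=0$ and every $\alpha_t=0$. Play is then faithful almost surely, which gives $Q=0$. The constraints force $E=0$, and (4) gives $R_\infty=0$. Thus $x$ solves $z$. Faithful play has $\beta_t>0$ in every round, which completes (C2).

### B.4 A core for Markov policies

Actions are now tiles, and the working states are $s_+,s_-,s_\circ$. From $s_{\rm in}$, the system enters $s_\pm$ with probability $(1\pm\theta)/4$ and $s_\circ$ with probability $1/2$.

Suppose both agents name tile $i$, and write $a=\theta^{|g_i|}\ge b=\theta^{|h_i|}$. From $s_\circ$, the system stays with probability $a/\gamma$. From $s_\pm$, it stays with probability $(a+b)/(2\gamma)$ and moves to $s_\mp$ with probability $(a-b)/(2\gamma)$. All remaining probability goes to $s_{\rm end}$, as does any disagreement in a working state.

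We use three expected discounted totals over the working states, each multiplied by $4/\gamma$:

- $N$ pays 1 for a disagreement.
- $Q$ pays $3^i$ at $s_\pm$ and $-3^i$ at $s_\circ$ for a common tile $i$.
- $E$ pays $\mp[h_i]/2$ at $s_\pm$ and $[g_i]/2$ at $s_\circ$ for a common tile $i$.

Let $G=Q+\eta(E-[z])$, and set $F_1=G-N$ and $F_2=-G-N$. Then $F\ge0$ if and only if $N=G=0$.

Suppose a single tile $x_j$ is used in all three states in each round $j<t$. By induction, the rescaled discounted weights in round $t$ are $W_t\pm W'_t$ at $s_\pm$ and $2W_t$ at $s_\circ$. All are positive. If round $t$ also uses a single tile, it adds 0 to $Q$ and $W_t[g_{x_t}]-W'_t[h_{x_t}]$ to $E$. When this holds in every round, $G=\eta R_\infty$. This proves (C1).

For (C2), let $N=G=0$. A product distribution supported on agreements is a point mass. So in each round, each working state of positive weight uses one deterministic tile. Suppose round $T$ is the first whose tiles $i_+,i_-,i_\circ$ are not all equal, and put $W=W_T$.

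By uniqueness of ternary expansions, $3^{i_+}+3^{i_-}-2\cdot3^{i_\circ}$ is a nonzero integer, and its magnitude is at most $2d$. Later rounds have total weight at most $5\theta W$. Hence $Q$ is within $6\theta dW$ of $W$ times this integer, and
$$W/2\le|Q|\le3dW,\qquad|E-[z]-R_T|\le5dW.$$
By Lemma 2, $\eta|E-[z]|$ is either at most $9d\eta W<W/2$ or at least $\eta(1/(2\theta)-5d)W>3dW$. Both cases contradict $G=0$. So every round uses a single tile and $R_\infty=0$, proving (C2).

With the two sinks of Section B.2, the constructions have five and seven states, respectively. $\square$

## C Proof of Corollary 1

By Theorem 2, an algorithm as in item 1 would separate inputs with an accepting run from dead inputs. An algorithm as in item 2 would do so too, since we could evaluate its output and compare the value with $0.004H$.

For item 3, take an infinite computable binary tree with no computable infinite path (Kleene, 1952). Let $w$ code a machine that guesses a path bit by bit, never accepts, and halts upon leaving the tree. Then $w$ is live, so the gap is zero.

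Let $\pi$ be feasible with $V_0(\pi)>0.004H$. By (1) and (C2), exactly one tile $x_t$ is played with positive probability in the working states in round $t$, and $x$ solves $z(w)$. If $\pi$ were computable, we could find each $x_t$ by searching for a finite trajectory of positive probability. Lemma 1 would then give a computable path through the tree. $\square$

## D Proof of Theorem 3

Fix $\pi\in\Pi$. With the other agents fixed, its value vector is the mean over $\omega_m$ of a bounded random vector in $\mathbb R^{K+1}$. This mean lies in the convex hull of the vector's range. By Carathéodory's theorem, we may replace $\omega_m$ by a seed with at most $n=K+2$ values without changing the value vector. Doing so for each agent in turn represents this vector by a plan and seed distributions.

Without trimming, step 2 produces exactly the arrays of all $t$-step plans, because continuations after different next states can be chosen separately. With trimming, every retained point is still the array of an actual plan.

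Let $\chi=\epsilon/(9|\mathcal S|H)$. Let $e_t$ be the largest sup-norm distance from the array of a $t$-step plan to the corresponding retained set. In each entry the continuation coefficients sum to $\gamma$, so
$$e_t\le\gamma e_{t-1}+(|\mathcal S|+1)\chi.$$
Including step 3, the error is at most $3|\mathcal S|H\chi=\epsilon/3$. Truncation loses at most $\gamma^TH\le\epsilon/3$. Rounding each seed distribution within $n/N$ in $\ell_1$ loses at most $MnH/N\le\epsilon/3$.

Thus some candidate has $\widehat V_k\ge V_k(\pi)-\epsilon$ for all $k$. Extend each candidate by a fixed action after time $T$. Scores are nonnegative, so its true values are at least $\widehat V_k$. Applying this to every feasible $\pi$ proves the guarantee.

Each trimmed set has at most $(H/\chi+1)^{(K+1)n^M}$ points, whose bit lengths are polynomial. There are $|\mathcal A|^n$ rules and at most $(N+1)^{nM}$ choices of seed distributions. Each retained point stores its rule and one pointer per next state. These pointers form an automaton of polynomial size, which every agent runs on the observed states.

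With a generative model, the standard $\ell_1$ bound for empirical distributions shows that $\widetilde O(|\mathcal S|H^4/\epsilon^2)$ samples per state-action pair estimate all rows of $\mathcal P$ within $\epsilon/H^2$, with high probability. By coupling, each value of each policy then changes by at most $\sum_tt\gamma^t\epsilon/H^2\le\epsilon$. Running Algorithm 1 on the estimate with thresholds $\xi-\epsilon\mathbf 1$ gives errors at most $3\epsilon$. Rescaling $\epsilon$ finishes the proof. $\square$

## E Proof of Theorem 4

(a) Take a deterministic stationary policy that maximizes $V_1$ from every state. Switching to it at time $T$ preserves feasibility and changes $V_0$ by at most $\gamma^TH$. Policies that switch at time $T$ are described by finitely many probabilities. For $\Pi$, these are each agent's distribution over its deterministic $T$-step policies. For $\Pi_{\rm Mar}$, they are the distributions $\pi_t^{(m)}(\cdot|s)$ with $t<T$. Both values are rational polynomials in these variables. Tarski's decision procedure for real arithmetic and bisection compute the resulting optimum to any accuracy.

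(b) Let $v(t)$ be the optimal value for thresholds $\xi+t\mathbf 1$. This function is nonincreasing and takes values in $[0,H]$ on $[0,\sigma]$. By Theorem 3, the output is feasible for $\xi'$ and has value at least $v(\tau+\epsilon)-\epsilon$. The claim follows from
$$\int_0^{\sigma/2}\big(v(t)-v(t+\epsilon)\big)\,dt\le\int_0^\epsilon v(t)\,dt\le\epsilon H.\qquad\square$$

**The remaining case.** Consider a core with one working state that is never left and in which each agent names a bit. Discounting from round 0, let $N$ be the expected total of disagreements. Let $G$ be the expected total of agreed bits, minus a given target. The constraints $\pm G-N\ge0$ force the two independent bit sequences to coincide almost surely, so the common sequence is deterministic. They can therefore be met exactly when the target is a binary discounted sum. By Section B.2, approximating $V^*_\Pi$ for $K=2$ would decide the target discounted-sum problem.

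## F Supporting Lemmas

**Proof of Lemma 1.** Let $\mathcal U$ have a one-way infinite tape, blank symbol $\sqcup$, initial state $q_0$, and an accepting state $q_{\rm acc}$ with no moves. Represent its tape symbols, its states and two new symbols $\#,\star$ by distinct nonzero digits. Use the following tiles:

- $(\star,00)$, $(\#,\#)$ and $(\#,\sqcup\#)$;
- $(c,c)$ for each tape symbol $c$ and for $c=q_{\rm acc}$;
- $(qa,bq')$ for each right move $(q,a)\to(q',b)$;
- $(cqa,q'cb)$ for each left move $(q,a)\to(q',b)$ and each tape symbol $c$.

Let $C_0=q_0w\sqcup$, $n=|C_0|$ and $z=\star^nC_0\#$, so that $|z|=2n+1$.

After $j<n$ copies of the $\star$ tile, $0h(x)$ begins with $2j+1$ zeros. Position $j$ of $g(x)$, counting from 0, must then be $\star$, which forces another copy. So every solution starts with $n$ copies. The condition on the remaining sequence $x'$ is
$$g(x')=C_0\#\,h(x').$$
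The right side contains no $\star$, so that tile is never used again.

Suppose the right side is currently ahead by $C\#$, where $C$ is a configuration. The next $g$-words must spell exactly $C\#$, since $\#$ occurs in a $g$-word only on its own. The state symbol must be consumed by a move tile or by the copy tile for $q_{\rm acc}$. The corresponding $h$-words therefore spell $C'\#$. Here $C'$ is a successor of $C$, or equals $C$ if $C$ is accepting, possibly with one more blank. A solution thus spells out an accepting or infinite run.

Conversely, any such run can be spelled this way by appending a blank at each step. After acceptance, using only copy tiles and $(\#,\#)$ makes the solution ultimately periodic. $\square$

**Proof of Lemma 2.** Write $R_t=\sum_jc_j\theta^j$, where the digit differences $c_j$ are integers with $|c_j|\le2d$. If $j$ is the first index with $c_j\ne0$, then
$$|R_t|\ge\theta^j\Big(1-\frac{2d\theta}{1-\theta}\Big)\ge\frac{\theta^j}2.$$
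For $t=\infty$ this proves the second claim. For finite $t$, it gives $|R_t|\ge W_t/(2\theta)$ if some $c_j$ with $j<|g(x_{<t})|$ is nonzero. Otherwise $|R_t|\le2dW_t/(1-\theta)\le4dW_t$. $\square$

**Proof of Lemma 3.** Let $v$ and $v'$ be the probabilities that agents 1 and 2 show bit 1 when of type 0. Let $\kappa$ be the largest probability of $\varphi=(-81,-81)$ over the type pairs $00,10,01$. Showing bits 11 always gives this value, so
$$\kappa\ge\max\{v(1-u'),\ v'(1-u),\ vv'\}.$$
Each type pair has weight at least $1/9$, and the weights sum to at most 1. Therefore
$$\Gamma_1\le-u/9+v-9\kappa,\qquad\Gamma_2\le-u'/9+v'-9\kappa.$$

(i) Here $v,v'\le2\kappa$. So $\Gamma_1\le-u/9-7\kappa$ and $\Gamma_2\le-u'/9-7\kappa$.

Under types 00, the tiles agree with probability at least $1-\kappa$. By independence, agent 1 of type 0 names some fixed tile $i$ with probability at least $1-\kappa$. The pairs 00 and 01 then show that each type of agent 2 misses $i$ with probability at most $2\kappa$. The pair 10 shows that agent 1 of type 1 misses $i$ with probability at most $3\kappa$. Hence
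$$\alpha\le u+u'+v+v'+8\kappa\le u+u'+12\kappa,$$
which gives $\Gamma_1+\Gamma_2\le-\alpha/9$.

(ii) By symmetry, assume $u>1/2$. If $u'\le1/2$, then $v\le2\kappa$ and $\Gamma_1\le-1/18$. If $u'>1/2$, then $\min(v,v')\le\sqrt\kappa$ gives
$$\min(\Gamma_1,\Gamma_2)\le-\tfrac1{18}+\sqrt\kappa-9\kappa\le-\tfrac1{36}.\qquad\square$$
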